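\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dx}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\cp}{cap}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
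\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{Coverage with Room to Spare:\\[4pt]
A Pathwise Stein Paradox for Conformal Prediction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A conformal prediction set cannot be improved by changing the rank at
which its score is thresholded. We ask whether it can be improved by
any rule that is valid under exchangeability, and find a form of
Stein's paradox. The full conformal set built from distance to the
sample mean is admissible in dimensions one and two. In every dimension
$d\ge3$, at every sample size $n\ge2$ and every nontrivial level,
another conformal predictor has the same coverage under every
exchangeable law, no larger volume on \emph{any} data set, and strictly
smaller volume on \emph{almost every} data set.

The failure is not special to the mean. For $d\ge3$, pathwise domination
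holds for every score that is invariant under rigid motions and is
smooth and nondegenerate near a tight cluster. This includes kernel
density scores and flat-prior Bayes scores. Split conformal regression
intervals are dominated already for a scalar response: they are
admissible if and only if the learner ignores its training data.

The underlying geometry is a flow problem. We determine all volume
functions that valid rules can attain, and show that the volume which
can be removed on a given collection of data sets, at no cost elsewhere,
equals a minimum cut. A rule is pathwise admissible exactly when all
these minimum cuts vanish.
\end{abstract}

\section{Introduction}\label{sec:intro}

The best-known example of a natural rule that is dominated is the sample
mean of a normal vector. It is admissible in dimensions one and two and
inadmissible from dimension three on \citep{stein1956}. The usual
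confidence ball has the same threshold
\citep{brown1966,joshi1967,joshi1969}. It can be recentered to gain
coverage \citep{hwang1982} or reshaped to lose volume
\citep{shinozaki1989}. In each case the guarantee of the improved rule
is computed from an assumed error distribution.

The example has a model-free counterpart. Given
$x_1,\ldots,x_n\in\Rbb^d$, accept a candidate $y$ unless it is among the
$m$ points of $(x_1,\ldots,x_n,y)$ farthest from their mean. This
conformal set covers the next observation with probability at least
$1-m/(n+1)$ under every exchangeable law \citep{vovk2005}. A competitor
must keep this coverage under all such laws. Suppose we also forbid it
to report a larger set on even one data set. We prove that for $d\ge3$
it can still report a strictly smaller set on almost every data set, and
that for $d\le2$ it cannot gain at all.

\paragraph{Motivation: the comparison class.}
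\citet{polson2026} treat coverage as one of four admissibility
geometries. They order valid prediction sets by expected size within a
declared comparison class, and show that split conformal prediction is
admissible among the rules that threshold the same score at a fixed
rank. They name James--Stein effects under validity constraints as an
open direction. We take the comparison class to be all valid rules. This
is the relevant class for an analyst who has committed to coverage and
to volume, but not to a score.

Several results bear on this class. Every valid nonrandomized rule is of
conformal type \citep{vovk2005,tibshirani2026}, which does not say which
conformal rules are admissible. \citet{hoff2023} shows that
conformalizing the posterior predictive density minimizes Bayes volume
under a proper prior, and \citet{tibshirani2026} give the optimal score
for a single law. Both use a reduction to testing that goes back to
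\citet{fraser1956}. These optima favor some locations over others, so
they do not settle the status of invariant scores.
\citet{blumenthal1974} proves admissibility of invariant prediction
intervals in one-dimensional location models with known densities.
\citet{dunn2023} use James--Stein scores to borrow strength across
groups that are close to one another. Closest in spirit is
\citet{vovk2025}, who shows that split conformal $p$-values are
dominated once validity is required only under i.i.d.\ laws. Our
dominating rules keep validity under exchangeability.

The paper contains three results.

\begin{enumerate}[label=\textup{(\arabic*)},leftmargin=*]
\item \emph{The volume geometry.} We characterize the attainable volume
functions and give a necessary and sufficient minimum-cut condition for
pathwise admissibility (Theorem~\ref{thm:cut} and
Corollary~\ref{cor:adm}).
\item \emph{A pathwise Stein paradox.} For $d\ge3$, the conformal rule
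of every regular invariant score can be replaced by one that is never
larger, has identical coverage, and has smaller expected volume under
every i.i.d.\ law with a density and finite expected volume
(Theorem~\ref{thm:stein}). For distance to the mean, the improvement is
strict on almost every data set (Theorem~\ref{thm:ae}) and the
restriction to $d\ge3$ is sharp (Theorem~\ref{thm:low}).
\item \emph{Split conformal prediction.} For any learner that depends on
its training data, we construct an explicit rule that dominates the
split conformal interval (Theorem~\ref{thm:split}).
\end{enumerate}

\paragraph{Roadmap.}
Section~\ref{sec:prim} fixes the objects and the two dominance orders.
Section~\ref{sec:geom} develops the cut geometry. Section~\ref{sec:tie}
bounds cuts from below by means of ties between scores.
Section~\ref{sec:dim} proves the dimension threshold,
Section~\ref{sec:split} treats split conformal regression, and
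Section~\ref{sec:disc} discusses scope.

\section{Primitive Objects}\label{sec:prim}

Fix $d\ge1$, $n\ge2$ and $m\in\{1,\ldots,n\}$. Put $N=n+1$ and
$\alpha=m/N$. Data sets are points $x\in\cX=(\Rbb^d)^n$, and augmented
samples are points $z=(x,y)\in\cZ=(\Rbb^d)^N$. We write $z_{-i}$ for $z$
with its $i$th entry deleted, and $x^{i\leftarrow y}$ for $x$ with its
$i$th entry replaced by $y$. Sets and functions are Borel, $|\cdot|$
denotes Lebesgue measure, and \emph{symmetric} means invariant under
permutations of the entries. Rigid motions and dilations of $\Rbb^d$ act
on all entries at once.

\begin{definition}[Prediction rules]\label{def:rule}
A \emph{rule} is a map $\phi:\cX\times\Rbb^d\to[0,1]$, where $\phi(x;y)$
is the probability that $y$ is included in the set reported at $x$. It
is \emph{nonrandomized} if its values lie in $\{0,1\}$. Its \emph{volume
function} and its \emph{risk} under a law $P$ on $\cZ$ are
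\[
V_\phi(x)=\int\phi(x;y)\dx y,\qquad R(P,\phi)=\Ebb_P V_\phi(Z_{-N}).
\]
It is \emph{valid} if $\Ebb_P\phi(Z_{-N};Z_N)\ge1-\alpha$ for every
exchangeable $P$.
\end{definition}

Averaging a rule over permutations of $x$ changes neither coverage nor
risk under exchangeable laws. Until Section~\ref{sec:split}, all rules
are therefore taken to be symmetric in $x$. Put
\[
\phi_i(z)=\phi(z_{-i};z_i),\qquad
b_\phi(z)=\sum_{i=1}^N\bigl(1-\phi_i(z)\bigr).
\]
Index $i$ is \emph{covered} if $\phi_i(z)=1$ and \emph{missed} if
$\phi_i(z)=0$, and $b_\phi$ is the \emph{miss count}. Coverage under an
exchangeable $P$ equals $1-\Ebb_Pb_\phi/N$. Taking $P$ uniform on the
permutations of one tuple shows that $\phi$ is valid if and only if
$b_\phi\le m$ everywhere. For symmetric $w\ge0$, Tonelli's theorem gives
\begin{equation}\label{eq:transport}
\int_\cX wV_\phi=\frac1N\int_\cZ\sum_{i=1}^N w(z_{-i})\,\phi_i(z)\dx z .
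\end{equation}

\begin{definition}[Two notions of admissibility]\label{def:adm}
A rule $\psi$ \emph{dominates $\phi$ pathwise} if $V_\psi\le V_\phi$
everywhere, with strict inequality on a set of positive measure. A valid
rule $\phi$ is
\begin{enumerate}[label=(\roman*),nosep]
\item \emph{pathwise admissible} if no valid rule dominates it pathwise;
\item \emph{coverage-admissible} if no valid $\psi$ satisfies
$R(P,\psi)\le R(P,\phi)$ for all exchangeable $P$ with a density, with
strict inequality for one such $P$.
\end{enumerate}
\end{definition}

Notion (ii) is that of \citet{polson2026}, at a fixed sample size and
with an unrestricted comparison class. As in \citet{joshi1969}, gains on
null sets of data are not counted. If $V_\phi$ is finite almost
everywhere, then (ii) implies (i), because some exchangeable law has a
positive density and finite risk. For each specific rule classified
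below, we prove either that (ii) holds or that (i) fails. The verdicts
therefore do not depend on the choice of order.

\begin{definition}[Conformal rules]
A \emph{score} is a real function $s(y;x)$, symmetric in $x$. With
$s_i(z)=s(z_i;z_{-i})$, its \emph{conformal rule} is
\[
\phi^s_i(z)=\one\bigl\{\#\{j\ne i:s_j(z)\ge s_i(z)\}\ge m\bigr\}.
\]
\end{definition}

The miss count of $\phi^s$ is at most $m$, with equality when the scores
are distinct. A valid nonrandomized rule $\psi$ is itself conformal,
with score $1-\psi$. The usual conformal rule at an arbitrary level
$\alpha'\in[1/N,1)$ is the one with $m=\lfloor\alpha'N\rfloor$, so our
domination results apply at those levels too.

\begin{example}[The mean rule, our running illustration]\label{ex:mean}
Let $\phi^\circ$ be the conformal rule of the \emph{mean score}
$s_i(z)=\|z_i-\bar z\|^2$. Write $Q$ for the sum of squared distances of
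the entries of a tuple from their mean. Then
\begin{equation}\label{eq:Q}
Q(z_{-i})=Q(z)-\tfrac Nn\|z_i-\bar z\|^2 ,
\end{equation}
and, for $z=(x,y)$ and $i\le n$,
\begin{equation}\label{eq:meandiff}
s_i(z)-s_N(z)=\tfrac{n-1}{N}
\bigl(\|x_i-\bar x_{-i}\|^2-\|y-\bar x_{-i}\|^2\bigr),
\end{equation}
where $\bar x_{-i}$ is the mean of $x_{-i}$. The reported set thus
consists of the points lying in at least $m$ of $n$ balls, the $i$th of
which is centered at $\bar x_{-i}$ and has $x_i$ on its boundary. Its
volume is always finite.
\end{example}

\section{Geometry of Volume}\label{sec:geom}

At each augmented sample, a valid rule distributes a fixed allowance of
misses among the $N$ data sets $z_{-i}$. This is a continuous analogue
of orienting a hypergraph. Finite versions appear in \citet{hakimi1965}
and in the one-inclusion graphs of \citet{haussler1994}, and the greedy
step below is that of \citet{edmonds1970}. On a finite hypergraph, total
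load is conserved. Lebesgue measure is infinite, so here load can escape
to infinity.

\subsection{Attainable volume functions}

Let $b:\cZ\to[0,N]$ and $v:\cX\to[0,\infty]$ be symmetric. Let $\Psi_b$
be the set of rules with $b_\psi=b$ almost everywhere, and $\Psi_b(v)$
the subset with $V_\psi\le v$ almost everywhere. Let $\cS_v$ consist of
the bounded symmetric sets on which $v$ is bounded. For $S\in\cS_v$,
put $k_S(z)=\#\{i:z_{-i}\in S\}$ and define the \emph{slack}
\[
\sigma(S)=\int_Sv-\frac1N\int_\cZ\bigl(k_S(z)-b(z)\bigr)_+\dx z .
\]

\begin{theorem}[Attainability and minimum cut]\label{thm:cut}
The set $\Psi_b(v)$ is nonempty if and only if $\sigma(S)\ge0$ for all
$S\in\cS_v$. In that case, for every $A\in\cS_v$,
\begin{equation}\label{eq:mincut}
\max_{\psi\in\Psi_b(v)}\int_A(v-V_\psi)
=\inf\{\sigma(S):A\subseteq S\in\cS_v\}.
\end{equation}
\end{theorem}

\begin{proof}
Every $\psi\in\Psi_b$ satisfies, almost everywhere,
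\begin{equation}\label{eq:forced}
\sum_{i:\,z_{-i}\in S}\psi_i(z)\ge\bigl(k_S(z)-b(z)\bigr)_+ .
\end{equation}
By \eqref{eq:transport}, $\int_S(v-V_\psi)\le\sigma(S)$. This proves
necessity and the inequality ``$\le$'' in \eqref{eq:mincut}.

Now suppose $\sigma\ge0$, and let $c\ge0$ be the right side of
\eqref{eq:mincut}. The set $\Psi_b$ is convex and weak$^*$ compact in
$L^\infty(\cZ)$. For $w\ge0$, the map $\psi\mapsto\int wV_\psi$ is lower
semicontinuous, since it is a supremum of continuous truncations.

Fix $B\in\cS_v$ containing $A$. Let $\cW$ be the cone of bounded
symmetric functions $w\ge0$ vanishing off $B$. For $w\in\cW$ define
$\psi^w\in\Psi_b$ as follows. At each $z$, spend the miss count $b(z)$
on the indices in decreasing order of $(w+\one_B)(z_{-i})$, giving each
at most one unit and sharing equally among ties. Then \eqref{eq:forced}
is an equality for $S=B$ and for every $S=\{w>t\}$, $t\ge0$. Hence
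$\int_S(v-V_{\psi^w})=\sigma(S)$ for all these sets. In particular,
every $\psi^w$ belongs to the compact convex set
$\cK=\{\psi\in\Psi_b:\int_BV_\psi\le\int_Bv\}$.

On $\cK\times\cW$ the function
$L(\psi,w)=\int_B(w+\one_A)(V_\psi-v)$ is finite, affine in each
argument, and lower semicontinuous in $\psi$. Under these conditions
$\min_\psi\sup_wL=\sup_w\min_\psi L$ \citep{fan1953}. The layer-cake
formula gives
\[
L(\psi^{w+\one_A},w)=-\int_0^\infty\sigma(\{w+\one_A>t\})\dx t\le-c ,
\]
because the level sets with $t<1$ contain $A$. So one $\psi$ satisfies
$L(\psi,w)\le-c$ for all $w\in\cW$. Taking $w=0$ gives
$\int_A(v-V_\psi)\ge c$. Since $\cW$ is a cone, $V_\psi\le v$ almost
everywhere on $B$.

The rules in $\Psi_b$ with these two properties form a nonempty compact
set that shrinks as $B$ grows. Let $B$ increase to $\{v<\infty\}$ and
take a rule in the intersection. It lies in $\Psi_b(v)$ and attains $c$.
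\end{proof}

\subsection{Removing randomization and null sets}

Part (i) of the next lemma adapts a familiar extreme-point argument for
functions with given marginals; see \citet{gutmann1991}.

\begin{lemma}[Purification]\label{lem:pure}\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item If $b$ is integer-valued and $\Psi_b(v)$ is nonempty, then
$\Psi_b(v)$ contains a nonrandomized rule.
\item Suppose $V_\psi\le V_\phi$ almost everywhere, and let
$E\subset\cZ$ be a symmetric null set. Replacing $\psi$ by $\phi$ on a
suitable symmetric null set containing $E$ gives $V_\psi\le V_\phi$
everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{(i)} The set $\Psi_b(v)$ is convex and weak$^*$ compact, so it has
an extreme point $\psi$. Let $\cZ^\circ$ be the set of tuples whose
entries have strictly increasing first coordinates. Up to null sets, a
rule is specified by arbitrary values of $\psi_1,\ldots,\psi_N$ on
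$\cZ^\circ$.

Suppose $\psi$ takes fractional values on a set of positive measure.
Since $b$ is an integer, there are $i\ne j$, $\epsilon>0$ and a bounded
set $G\subset\cZ^\circ$ of positive measure on which
$\psi_i,\psi_j\in[\epsilon,1-\epsilon]$. By continuity of translation in
$L^1$, there are small nonzero shifts $h$ of entry $i$ and $h'$ of entry
$j$, and a set $F$ of positive measure, such that $F$, $F+h$, $F+h'$ and
$F+h+h'$ are disjoint subsets of $G$. The function
\[
g=\one_F-\one_{F+h}-\one_{F+h'}+\one_{F+h+h'}
\]
integrates to zero in $z_i$ and in $z_j$. Replacing $(\psi_i,\psi_j)$ by
$(\psi_i\pm\epsilon g,\psi_j\mp\epsilon g)$ therefore preserves the miss
count and the volume function. This contradicts extremality.

\emph{(ii)} First replace $\psi$ by $\phi$ on $E$. Put
$M_0=\{V_\psi>V_\phi\}$. Let $M_{k+1}$ be the union of $M_k$ and the set
of $x$ such that $|\{y:x^{i\leftarrow y}\in M_k\}|>0$ for some $i$. By
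Fubini's theorem each $M_k$ is null, and so is $M=\bigcup_kM_k$. Replace
$\psi$ by $\phi$ at every $z$ with some $z_{-i}\in M$. For $x\in M$ the
two volumes now agree. For $x\notin M$ only a null set of $y$ is
affected.
\end{proof}

\begin{corollary}[Characterization of pathwise admissibility]\label{cor:adm}
A valid rule $\phi$ with $V_\phi<\infty$ almost everywhere is pathwise
admissible if and only if, for every $A\in\cS_{V_\phi}$,
\[
\inf_{A\subseteq S\in\cS_{V_\phi}}
\Bigl\{\int_SV_\phi-\frac1N\int_\cZ(k_S-m)_+\Bigr\}=0 .
\]
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:cut} with $b\equiv m$ and $v=V_\phi$. Multiplying
a valid rule $\psi$ by $(N-m)/(N-b_\psi)\le1$ puts it in $\Psi_m$
without increasing any volume. Thus $\Psi_m(V_\phi)$ is nonempty, and a
valid dominating rule makes \eqref{eq:mincut} positive for some $A$.
Conversely, if \eqref{eq:mincut} is positive, apply
Lemma~\ref{lem:pure}(ii) to the maximizer with $E=\{b_\psi\ne m\}$. The
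result is valid and dominates $\phi$ pathwise.
\end{proof}

\subsection{Cuts and capacity}

Let $\phi$ be nonrandomized. Take $b=b_\phi$ and $v=V_\phi$, and write
$\cS=\cS_{V_\phi}$. For a symmetric set $S$ put
\[
k^{\rm in}_S(z)=\#\{i:z_{-i}\in S,\ \phi_i(z)=1\},\qquad
k^{\rm out}_S(z)=\#\{j:z_{-j}\notin S,\ \phi_j(z)=0\}.
\]

\begin{definition}[Cut and capacity]
The \emph{cut} of $S$ is
$\partial S=\{z:k^{\rm in}_S(z)\ge1,\ k^{\rm out}_S(z)\ge1\}$. The
\emph{capacity} $\cp(A)$ of $A\in\cS$ is the common value in
\eqref{eq:mincut}.
\end{definition}

At a point of $\partial S$, the duty to cover can be passed from a data
set inside $S$ to one outside. Since
$k_S-b_\phi=k^{\rm in}_S-k^{\rm out}_S$, identity \eqref{eq:transport}
gives
\begin{equation}\label{eq:cutsize}
\sigma(S)=\frac1N\int_\cZ\min(k^{\rm in}_S,k^{\rm out}_S)
\ge\frac{|\partial S|}{N},\qquad S\in\cS .
\end{equation}

\begin{lemma}[The improvable set]\label{lem:improve}
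For every nonrandomized $\phi$ there is a nonrandomized $\psi$, with
$b_\psi=b_\phi$ and $V_\psi\le V_\phi$ everywhere, such that
$I=\{V_\psi<V_\phi<\infty\}$ has the following properties.
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item Every $A\in\cS$ disjoint from $I$ has capacity zero.
\item For almost every $x\notin I$ with $V_\phi(x)<\infty$, and every
$j\le n$, the set
\[
\{y:\phi_N(x,y)=1,\ \phi_j(x,y)=0,\ x^{j\leftarrow y}\in I\}
\]
is null.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\psi\in\Psi_{b_\phi}(V_\phi)$ put
$I_\psi=\{V_\psi<V_\phi<\infty\}$. A countable mixture of such rules,
with positive weights, improves on the union of their sets $I_\psi$, up
to a null set. Mix a sequence along which the Gaussian measure of
$I_\psi$ tends to its supremum. The resulting set $I$ contains every
other $I_{\psi'}$ up to a null set. Apply Lemma~\ref{lem:pure}(i) with
$v$ the volume function of the mixture, and then
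Lemma~\ref{lem:pure}(ii) with $E=\{b_\psi\ne b_\phi\}$. This gives a
nonrandomized $\psi$ with the same maximality property, and with
$b_\psi=b_\phi$ and $V_\psi\le V_\phi$ everywhere. Claim (i) follows
from \eqref{eq:mincut}.

For (ii), let $g=\min(1,V_\phi-V_\psi)$ on $I$ and $g=0$ elsewhere. Let
$q$ be the standard normal density on $\Rbb^d$. Define
\[
f_{ij}(z)=\frac{\phi_i(z)(1-\phi_j(z))\,g(z_{-j})\,q(z_j)}{4N},\qquad
\psi'_i=\frac{\phi_i+\psi_i}{2}-\sum_jf_{ij}+\sum_jf_{ji}.
\]
Then $\psi'_i\in[\frac14,1]$ where $\phi_i=1$, and
$\psi'_i\in[0,\frac34]$ where $\phi_i=0$. Also $b_{\psi'}=b_\phi$.
Wherever $V_\phi(x)$ is finite,
\[
V_{\psi'}(x)\le V_\phi(x)-\frac{g(x)}2+\frac{g(x)}4
-\int\sum_jf_{Nj}(x,y)\dx y .
\]
Hence $\psi'\in\Psi_{b_\phi}(V_\phi)$. By maximality of $I$, the last
integral vanishes for almost every $x\notin I$ with $V_\phi(x)<\infty$.
\end{proof}

\subsection{Confined rules}

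If the sample space is exhausted by regions that the rule never leaves,
no volume can escape.

\begin{proposition}[Confinement implies admissibility]\label{prop:confined}
Let $\phi$ be valid with $b_\phi=m$ almost everywhere. Let
$K_1\subseteq K_2\subseteq\cdots$ have finite measure and union
$\Rbb^d$. Suppose $\phi(x;y)=0$ whenever $x\in K_l^n$ and $y\notin K_l$.
Then $\phi$ is coverage-admissible.
\end{proposition}

\begin{proof}
Let $\psi$ be valid, with risk at most that of $\phi$ under all
exchangeable laws with densities. Put $F_\psi(z)=\sum_iV_\psi(z_{-i})$,
so that $R(P,\psi)=\Ebb_PF_\psi/N$. The function $F_\phi$ is finite.
Testing against uniform laws on symmetric sets where $F_\phi$ is bounded
gives $F_\psi\le F_\phi$ almost everywhere. Under i.i.d.\ uniform
sampling from $K_l$, the risk of $\psi$ is at least $|K_l|$ times its
coverage, while the risk of $\phi$ equals $(1-\alpha)|K_l|$. So
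$F_\psi=F_\phi$ almost everywhere on each $K_l^N$, and all risks agree.
\end{proof}

\begin{example}[Fixed scores and blocks]\label{ex:blocks}
A score $s(y)$ that does not depend on $x$, with null level sets and
sublevel sets of finite measure, gives a confined rule. For such scores
the rank-family admissibility of \citet{polson2026} extends to all valid
competitors.

The blocks of \citet{wilks1941} and \citet{tukey1947} give a second
example. Choose nonzero $a_1,\ldots,a_m$ such that
$K=\{y:\ip{a_k}{y}\le1\text{ for all }k\}$ is bounded, which is possible
when $m\ge d+1$. For $k=1,\ldots,m$ in turn, miss the remaining entry
with the largest $\ip{a_k}{z_i}$, breaking ties at random. This rule is
confined by the sets $lK$. Translation equivariance alone is thus
compatible with admissibility in every dimension.
\end{example}

\section{Tie Layer}\label{sec:tie}

Throughout this section $d\ge3$. We show that if a set $S$ has a small
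cut, then its indicator is nearly translation invariant on a certain
open set of data sets.

\subsection{Regular scores}

\begin{definition}[Regular score]\label{def:regular}
A score is \emph{regular} if
\begin{enumerate}[label=\textup{(R\arabic*)},nosep,leftmargin=*]
\item it is invariant under translations and rotations;
\item it is $C^\infty$ in a neighborhood of $z=0$;
\item for some $c>0$, as $z\to0$,
\[
s_i(z)-s_j(z)=c\bigl(\|z_i-\bar z\|^2-\|z_j-\bar z\|^2\bigr)+O(\|z\|^3).
\]
\end{enumerate}
\end{definition}

\begin{remark}[The expansion is automatic]\label{rem:auto}
Under (R1) and (R2), the linear Taylor term of $s(y;x)$ vanishes and the
quadratic term is a combination of inner products of the entries.
Symmetry in $x$ and translation invariance reduce it to a combination of
$\|y-\bar x\|^2$ and $Q(x)$. By \eqref{eq:Q}, the expansion in (R3) then
holds for some real $c$. The only additional requirement is $c>0$: to
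second order, the outlying points of a tight cluster score higher. No
smoothness is assumed away from tight clusters.
\end{remark}

\begin{example}[Regular scores]\label{ex:regular}
The mean score is regular, and so are the following.
\begin{enumerate}[label=(\roman*),nosep]
\item The kernel density score $-\sum_l\kappa(y-x_l)$ of
\citet{lei2013}, for a smooth radial kernel with negative definite
Hessian at $0$. Expand $\kappa$ and use
$\sum_l\|z_i-z_l\|^2=N\|z_i-\bar z\|^2+Q(z)$.
\item The score $\|z_i-T(z)\|^2$, for a symmetric location estimator $T$
that is equivariant under rigid motions and smooth near $0$. These
conditions force $T(z)=\bar z+O(\|z\|^2)$.
\item Minus the flat-prior predictive density in a location model whose
error density $f$ is a positive radial Schwartz function. The score is
$-M_N(z)/M_n(z_{-i})$, where $M_k(x)=\int\prod_{l\le k}
f(x_l-\theta)\dx\theta$. As in Remark~\ref{rem:auto},
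$M_n(x)=M_n(0)-c'Q(x)+O(\|x\|^3)$. Here $c'>0$, since the Hessian in
$x_1$ at $0$ is $-(n-1)\int f^{n-2}\nabla f\,\nabla f^{\top}$.
\end{enumerate}
\end{example}

\subsection{Controlled vector fields}

Fix a conformal rule whose score satisfies (R1). Cuts refer to this
rule.

\begin{definition}[Control]\label{def:control}
A smooth vector field $Y$ on an open set $U\subseteq\cX$ is
\emph{controlled} if, for each $\chi\in C_c^\infty(U)$, there are a
constant $C$ and a bounded set $K\subset\cZ$ such that
\[
\Bigl|\int_S\dv(\chi Y)\Bigr|\le C\,|\partial S\cap K|^{1/2}
\qquad\text{for every symmetric }S\subseteq\cX .
\]
\end{definition}

As in \citet{hormander1967}, control passes to commutators.

\begin{lemma}[Closure properties]\label{lem:algebra}
The controlled fields on $U$ are closed under sums, multiplication by
smooth functions, and Lie brackets. Translations and rotations carry
controlled fields to controlled fields.
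\end{lemma}

\begin{proof}
Sums and multiples are immediate. Integrating by parts twice against a
test function gives
\[
\dv(\chi[Y,Y'])=\dv\bigl(\dv(\chi Y')\,Y\bigr)
-\dv\bigl(\dv(\chi Y)\,Y'\bigr),
\]
which handles brackets. A translation or rotation $g$ preserves Lebesgue
measure and satisfies $\partial(gS)=g\,\partial S$.
\end{proof}

Controlled fields come from places where two scores cross at the
threshold rank.

\begin{definition}[Tie chart]\label{def:chart}
A \emph{tie chart} for an index $i\le n$ consists of an open ball
$U\subset\cX$, a point $y^*$, unit vectors $e,e'\in\Rbb^d$, a ball
$A\subset e'^{\perp}$ and a bounded interval $J$. Write
$y(a,r')=y^*+a+r'e'$ and $h=s_i-s_N$. We require the scores to be smooth
near the compact set
$K=\{(x,y(a,r')):x\in\bar U,\ a\in\bar A,\ r'\in\bar J\}$, and to
satisfy the following on $K$:
\begin{enumerate}[label=(\roman*),nosep]
\item $m-1$ of the other scores exceed both $s_i$ and $s_N$, and the
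remaining $n-m$ are smaller than both;
\item $\ip{\nabla_{x_i}h}{e}>0$ and $\ip{\nabla_yh}{e'}<0$;
\item $h>0$ at the left endpoint of $J$ and $h<0$ at the right endpoint.
\end{enumerate}
\end{definition}

In a tie chart, $h(x,y(a,r'))$ has a unique zero $r'=\tau(x,a)$. The
function $\tau$ is smooth, and $\ip{\nabla_{x_i}\tau}{e}\ge\lambda$ for
some $\lambda>0$. If $r'<\tau(x,a)$, then $N$ is covered and $i$ is
missed. If $r'>\tau(x,a)$, the roles are reversed.

For $v\in\Rbb^d$, let $Y_{i,v,a}$ be the field on $U$ whose $i$th entry
is the orthogonal projection of $v$ onto
$\nabla_{x_i}\tau(x,a)^\perp$ and whose other entries vanish. Let
$Y_{i,v}$ be its average over $a\in A$.

\begin{lemma}[Ties give control]\label{lem:tie}
In a tie chart, every field $Y_{i,v}$ is controlled.
\end{lemma}

\begin{proof}
Put $T_ax=x^{i\leftarrow y(a,\tau(x,a))}$. We first show that
\begin{equation}\label{eq:tie}
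\int_A\int_U|\one_S(x)-\one_S(T_ax)|\dx x\dx a
\le C\,|\partial S\cap K|^{1/2}.
\end{equation}
Fix $a$, and fix a line $r\mapsto x(r)$ in $U$ along which only entry
$i$ moves, at unit speed in direction $e$. Write $\tau(r)=\tau(x(r),a)$
and
\[
E=\{r:x(r)\in S,\ T_ax(r)\notin S\},\qquad
E'=\{r:x(r)\notin S,\ T_ax(r)\in S\}.
\]
Consider $z=\bigl(x(r_1),y(a,\tau(r_2))\bigr)$. Then $z_{-N}=x(r_1)$,
and $z_{-i}$ is a permutation of $T_ax(r_2)$. If $r_2<r_1$ both lie in
$E$, then $N$ is covered and $i$ is missed, so $z\in\partial S$. If
$r_1<r_2$ both lie in $E'$, then $i$ is covered and $N$ is missed, and
again $z\in\partial S$. Since $\tau'\ge\lambda$, the section of
$\partial S\cap K$ in the $(r,r')$-plane has area at least
$\frac\lambda2\max(|E|,|E'|)^2$. Integrating over the lines and over
$a$, and applying the Cauchy--Schwarz inequality, gives \eqref{eq:tie}.

The field $Y_{i,v,a}$ annihilates every smooth function of
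$(x_{-i},\tau(x,a))$. Hence the signed measure
$\dv(\chi Y_{i,v,a})\dx x$ has zero image under the map
$x\mapsto(x_{-i},\tau(x,a))$. The function $\one_S\circ T_a$ factors
through this map. Therefore
\[
\int_S\dv(\chi Y_{i,v,a})
=\int_U(\one_S-\one_S\circ T_a)\,\dv(\chi Y_{i,v,a}).
\]
The divergence is bounded uniformly in $a$. Average over $a$ and use
\eqref{eq:tie}.
\end{proof}

\subsection{From ties to translations}

Let $x^*$ list the vertices of a regular $n$-gon on a unit circle
centered at $0$; for $n=2$ these are two antipodal points.

\begin{lemma}[The polygon]\label{lem:polygon}
The mean score has a tie chart for each $i\le n$, with a common ball $U$
centered at $x^*$. The resulting fields $Y_{i,v}$ and their pairwise
brackets span a space of dimension at least $nd-1$ at $x^*$.
\end{lemma}

\begin{proof}
Choose a unit vector $\omega$ for which the numbers $\ip{x_j^*}{\omega}$
are distinct, and let $z=(x^*,\rho\omega)$ with $\rho>0$. Then
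\[
s_j(z)=1-\frac{2\rho}{N}\ip{x^*_j}{\omega}+\frac{\rho^2}{N^2}
\quad(j\le n),\qquad s_N(z)=\frac{n^2\rho^2}{N^2}.
\]
The first $n$ scores are distinct, and their order does not depend on
$\rho$. Let $i$ index the $m$th largest. The difference $s_i-s_N$ tends
to $1$ as $\rho\to0$ and to $-\infty$ as $\rho\to\infty$, so it vanishes
at some $y^*=\rho\omega$. By \eqref{eq:meandiff}, its gradients in $x_i$
and in $y$ are nonzero there. Choose $e,e'$ as in
Definition~\ref{def:chart}(ii), then a short interval $J$ around $0$,
and then small balls $U$ and $A$. This is a tie chart for $i$. The
rotations preserving the polygon give one for every index.

By \eqref{eq:meandiff}, $\nabla_{x_i}\tau$ is parallel to $x_i-\bar x$.
So the $i$th entry of $Y_{i,v}$ is the projection of $v$ onto
$(x_i-\bar x)^\perp$. For a tangent vector $Y$ with entries $Y^{(k)}$,
put
\[
\ell(Y)=\bigl(\ip{x_k-\bar x}{Y^{(k)}}\bigr)_{k\le n}\in\Rbb^n .
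\]
The fields $Y_{i,v}$ span $\ker\ell$, which has dimension $n(d-1)$. Now
let $v$ be a unit vector orthogonal to the plane of the polygon, and let
$i\ne j$. At $x^*$, the nonzero entries of $Y_{i,v}$ and $Y_{j,v}$ equal
$v$, and $x_j-\bar x$ has derivative $-v/n$ along $Y_{i,v}$.
Differentiating $\ip{x_j-\bar x}{Y_{j,v}^{(j)}}=0$ along $Y_{i,v}$ shows
that coordinate $j$ of $\ell([Y_{i,v},Y_{j,v}])$ is $1/n$. Likewise
coordinate $i$ is $-1/n$, and the others vanish. These vectors span a
hyperplane of $\Rbb^n$, which adds $n-1$ dimensions.
\end{proof}

\begin{proposition}[Translations are controlled]\label{prop:trans}
Let $s$ be regular. For every sufficiently small $\epsilon>0$, consider
the conformal rule with scores $z\mapsto s_i(\epsilon z)$. There is a
nonempty open set $U_\epsilon\subseteq\{\|x-x^*\|<1\}$ on which all
translation fields $x\mapsto(t,\ldots,t)$, $t\in\Rbb^d$, are controlled
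for this rule.
\end{proposition}

\begin{proof}
By Taylor's theorem, $(s_i-s_j)(\epsilon z)/(c\epsilon^2)$ converges to
the corresponding difference of mean scores, with all derivatives,
uniformly on bounded sets. The conditions in Definition~\ref{def:chart}
are strict inequalities on a compact set. So the charts of
Lemma~\ref{lem:polygon} remain tie charts for small $\epsilon$. The
functions $\tau$ converge in $C^2$, and hence the fields $Y_{i,v}$
converge in $C^1$.

Fix a small $\epsilon$. Let $D_x$ be the vector space of values at $x$
of fields that are controlled near $x$. By
Lemmas~\ref{lem:algebra}, \ref{lem:tie} and~\ref{lem:polygon},
$\dim D_x\ge nd-1$ on a neighborhood of $x^*$. If $\dim D_x=nd$ at some
point of this neighborhood, then every smooth field is controlled near
that point, and we are done.

Otherwise, near $x^*$, $D$ is a field of hyperplanes spanned by $nd-1$
controlled fields. It is closed under brackets. By the Frobenius
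theorem, $D=\ker\mathrm dF$ for a smooth function $F$ on a smaller
neighborhood. Let $\mathfrak g$ be the Lie algebra of infinitesimal
rigid motions. By Lemma~\ref{lem:algebra}, the flow of each
$\xi\in\mathfrak g$ preserves $D$. So $[\xi,Y]$ is a section of $D$
whenever $Y$ is, and
\[
Y(\xi F)=\xi(YF)-[\xi,Y]F=0 .
\]
Thus the differential of $\xi F$ vanishes on $D$.

Fix $x$ in the smaller neighborhood and put
$\mathfrak h=\{\xi\in\mathfrak g:\xi(x)\in D_x\}$. For
$\xi,\xi'\in\mathfrak h$, both terms of
$[\xi,\xi']F=\xi(\xi'F)-\xi'(\xi F)$ vanish at $x$. So $\mathfrak h$ is
a subalgebra of codimension at most one. Suppose it omits some
translation. Then its translations form a hyperplane $H\subset\Rbb^d$,
and every skew-symmetric matrix $M$ is the linear part of an element of
$\mathfrak h$. Bracketing that element with $t\in H$ gives $Mt\in H$. No
hyperplane is invariant under all skew-symmetric matrices, so this is
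impossible.

Every translation field is therefore a section of $D$. It is then a
smooth combination of controlled fields, and so it is controlled.
\end{proof}

\section{Dimension Separation}\label{sec:dim}

\subsection{Three or more dimensions}

\paragraph{Intuition for Theorem~\ref{thm:stein}.}
For the mean rule, passing the duty to cover from one data set to
another always lowers $Q$. A chain of transfers that runs to infinity at
a fixed scale must therefore use nearly tied scores, with summable
losses $\epsilon_r$ at distance $r$. The transfers that lose at most
$\epsilon_r$ can carry a volume of order $\epsilon_rr^{d-1}$ across the
sphere of radius $r$. A positive flow thus needs
$\sum_rr^{-(d-1)}<\infty$, that is, $d\ge3$. The proof works with cuts
instead of flows, and the dimension enters through the Sobolev
inequality.

\begin{theorem}[Pathwise Stein paradox]\label{thm:stein}
Let $d\ge3$, $n\ge2$ and $1\le m\le n$, and let $\phi$ be the conformal
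rule of a regular score. There is a nonrandomized conformal rule $\psi$
such that:
\begin{enumerate}[label=\textup{(\roman*)},nosep]
\item $\psi$ and $\phi$ have equal coverage under every exchangeable
law;
\item $V_\psi(x)\le V_\phi(x)$ for every data set $x$;
\item $R(P,\psi)<R(P,\phi)$ for every i.i.d.\ law $P$ that has a density
and satisfies $R(P,\phi)<\infty$.
\end{enumerate}
In particular, if $\phi$ has finite risk under one such law, it is
neither pathwise admissible nor coverage-admissible.
\end{theorem}

\begin{proof}
Take $\psi$ and $I$ from Lemma~\ref{lem:improve}. Then (i) and (ii)
hold, and $\psi$ is conformal because it is valid and nonrandomized.

Fix a small $\epsilon$, and work first with the rescaled rule of
Proposition~\ref{prop:trans}. Choose a nonzero $\chi\ge0$ in
$C_c^\infty(U_\epsilon)$. For $S\in\cS$ define
\[
u_S(t)=\int_S\chi(x_1-t,\ldots,x_n-t)\dx x,\qquad t\in\Rbb^d .
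\]
Since $S$ is bounded, $u_S\in C_c^\infty(\Rbb^d)$. If $\xi_k$ is the
$k$th coordinate translation field, then
$\partial_ku_S(t)=-\int_{S-t}\dv(\chi\xi_k)$.
Proposition~\ref{prop:trans} and translation invariance give
\[
\|\nabla u_S(t)\|^2\le C\,|\partial S\cap(K+t)|
\]
for a fixed bounded $K$. For each $z$, the set of $t$ with $z\in K+t$
has measure at most a fixed constant. Integrating over $t$ and using
\eqref{eq:cutsize} therefore gives
$\int\|\nabla u_S\|^2\le C'\sigma(S)$.

For $d\ge3$ the Sobolev inequality states that
$\|u\|_{2d/(d-2)}^2\le C_d\int\|\nabla u\|^2$ for all
$u\in C_c^\infty(\Rbb^d)$. Since $u_S\ge u_A\ge0$ when $S\supseteq A$,
there is $c_0>0$ such that
\begin{equation}\label{eq:sobolev}
\cp(A)\ge c_0\,\|u_A\|_{2d/(d-2)}^2\qquad\text{for all }A\in\cS .
\end{equation}
Let $B_\epsilon=\{\chi>0\}$, and let $O_\epsilon$ be the union of all
translates and permutations of $B_\epsilon$. If $A\in\cS$ meets
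$O_\epsilon$ in positive measure, then $\int u_A>0$, and so $\cp(A)>0$.

Dilation by $\epsilon$ carries the rescaled rule to $\phi$ and
multiplies capacities by a positive constant. By
Lemma~\ref{lem:improve}(i),
\begin{equation}\label{eq:open}
\epsilon O_\epsilon\cap\{V_\phi<\infty\}\subseteq I
\quad\text{up to a null set, for every small }\epsilon .
\end{equation}

Now let $P$ be as in (iii). Let $G\subset\Rbb^d$ be a set of finite
positive measure on which the common density is positive. The sets
$B_\epsilon$ are uniformly bounded. By continuity of translation in
$L^1$, for small $\epsilon$ every $x\in\epsilon B_\epsilon$ satisfies
$|\bigcap_k(G-x_k)|>0$. By Fubini's theorem, some translate of
$\epsilon B_\epsilon$ meets $G^n$ in positive measure. Since $V_\phi$ is
finite $P$-almost surely, \eqref{eq:open} gives $P(Z_{-N}\in I)>0$.
Together with (ii), this proves (iii).
\end{proof}

\subsection{Almost every data set}

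For the mean rule, the improvement spreads from the sets in
\eqref{eq:open} to almost all of $\cX$. A \emph{move} from $x$ consists
of adding a point $y$ that is the unique entry of $z=(x,y)$ nearest to
$\bar z$, and then deleting the unique entry farthest from $\bar z$. For
every $m$, the rule $\phi^\circ$ covers the added entry and misses the
deleted one.

\begin{lemma}[Reaching a prescribed shape]\label{lem:reach}
Let $W\subseteq\cX$ be nonempty, open, symmetric, and invariant under
translations and dilations. From almost every $x$, a finite sequence of
moves leads into $W$.
\end{lemma}

\begin{proof}
\emph{Step 1: collapse.} Call the entries of $x$ \emph{sites}. For
almost every $x$ the sites are distinct, and every $N$-tuple $z$ of
sites has two properties. If at least two sites occur in $z$, then none
of them equals $\bar z$. If at least three occur, then their distances
from $\bar z$ are distinct. Indeed, each failure is a nontrivial
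polynomial equation in $x$.

Place one particle at each site. While at least two sites are occupied,
add a particle at an occupied site $p$ nearest to the current mean, and
call the resulting tuple $z$. The mean moves a fraction $1/N$ of the way
to $p$. By the triangle inequality and its equality case, $p$ is the
unique occupied site nearest to $\bar z$. There is then a unique
farthest occupied site $q\ne p$. Remove one particle from $q$.

By \eqref{eq:Q}, each step strictly lowers $Q$. There are finitely many
configurations, so the process stops with all $n$ particles at one site.
For step $t$, record the sites $p_t,q_t$ and the nonzero vectors
$e_t=\bar z-p_t$ and $f_t=q_t-\bar z$.

\emph{Step 2: separate the particles.} We give each particle an offset
$v\in\Rbb^d$, working backward in time. All offsets are chosen so that
their inner products with each $e_t$ are distinct. Give the final $n$
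particles the entries of a point $w\in W$. To undo step $t$, create a
particle at $q_t$ whose value of $\ip{v}{f_t}$ exceeds that of every
other particle there. Then erase the particle at $p_t$ with the largest
$\ip{v}{e_t}$. When all steps are undone, each site holds one particle.
Subtract its offset from all offsets used at that site. This changes no
comparison within a site.

Now run the process forward, placing each particle at its site plus
$\eta v$. The initial configuration is $x$. For small $\eta>0$, the
strict comparisons between different sites persist. At step $t$, the
squared distances to the mean of two particles with offsets $v,v'$
differ by $-2\eta\ip{v-v'}{e_t}+O(\eta^2)$ at $p_t$, and by
$2\eta\ip{v-v'}{f_t}+O(\eta^2)$ at $q_t$. So every step is a move. The
final configuration is a translate of $\eta w$, which lies in $W$.
\end{proof}

\begin{theorem}[Strict improvement almost everywhere]\label{thm:ae}
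For the mean rule in dimension $d\ge3$, the rule $\psi$ of
Theorem~\ref{thm:stein} can be chosen so that
$V_\psi(x)<V_{\phi^\circ}(x)$ for almost every $x\in\cX$.
\end{theorem}

\begin{proof}
Keep $\psi$ and $I$ from the proof of Theorem~\ref{thm:stein}, and fix
one set $O_\epsilon$. The mean rule has finite volume and is invariant
under dilations. So the argument for \eqref{eq:open} shows that each
dilate of $O_\epsilon$ lies in $I$ up to a null set. The union $W_0$ of
these open dilates is a union of countably many of them. Hence
$W_0\setminus I$ is null.

Let $W_{k+1}$ consist of $W_k$ and all $x$ from which one move leads
into $W_k$. These sets are open. Suppose $W_k\setminus I$ is null. For
$x\in W_{k+1}\setminus W_k$, the points $y$ giving a move into $W_k$
form a nonempty open set. By Fubini's theorem, for almost every such $x$
almost all of these moves lead into $I$. Lemma~\ref{lem:improve}(ii)
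shows that $W_{k+1}\setminus I$ is null. By Lemma~\ref{lem:reach},
$\bigcup_kW_k$ has full measure.
\end{proof}

\subsection{One and two dimensions}

The converse uses the method of \citet{blyth1951}, with a logarithmic
cutoff of the kind used by \citet{brownhwang1982}. Only normal laws are
needed to rule out an improvement.

\begin{theorem}[Admissibility in low dimension]\label{thm:low}
Let $d\le2$, and let $P_\theta$ be the i.i.d.\ normal law with mean
$\theta$ and identity covariance. If $\psi$ is valid and
$R(P_\theta,\psi)\le R(P_\theta,\phi^\circ)$ for all $\theta\in\Rbb^d$,
then $\psi=\phi^\circ$ almost everywhere. Consequently, the mean rule is
admissible, in either sense of Definition~\ref{def:adm}, if and only if
$d\le2$.
\end{theorem}

\begin{proof}
\emph{Step 1: the priors.} For $\Lambda\ge3$ put
\[
g(t)=\Bigl(1-\frac{\log(1+\|t\|)}{\log\Lambda}\Bigr)_+,\qquad
L(t)=\frac{\min\{1,\Lambda/(1+\|t\|)\}}{(1+\|t\|)\log\Lambda}.
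\]
We have $1+\|t\|\le(1+\|t+v\|)(1+\|v\|)$. The mean value theorem
therefore bounds $|g(t+v)-g(t)|$ by
$(1+\|v\|)^2/((1+\|t\|)\log\Lambda)$. If $1+\|t\|>\Lambda$, the
difference vanishes unless $1+\|v\|\ge(1+\|t\|)/\Lambda$. Hence
\begin{equation}\label{eq:lip}
|g(t+v)-g(t)|\le(1+\|v\|)^3L(t).
\end{equation}
Let $p=(d+2)/2$, so that $p=3/2$ for $d=1$ and $p=2$ for $d=2$. Direct
integration gives $\int(L^2+L^p)=O(1/\log\Lambda)$. Below, $C$ and $c$
are positive constants that do not depend on $\Lambda$.

The risk $R(P_\theta,\phi^\circ)$ is finite and constant. Integrate the
risk inequality against $g(\theta)^2\dx\theta$ and apply
\eqref{eq:transport}. The result is the absolutely convergent inequality
\begin{equation}\label{eq:blyth}
0\ge\int_\cZ\sum_i(\psi_i-\phi^\circ_i)\,w_iM_i\dx z,
\end{equation}
where $w_i=e^{-Q(z_{-i})/2}$,
$M_i=\Ebb\,g(\bar z_{-i}+G/\sqrt n)^2$, and $G$ is standard normal.

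\emph{Step 2: a pointwise bound.} Use the linear coordinates $\bar z$
and $\zeta=(z_i-\bar z)_{i\le N}$. From now on, $g$ and $L$ are
evaluated at $\bar z$. By \eqref{eq:lip},
\[
\Delta:=\max_i|M_i-g^2|\le H\,(gL+L^2),\qquad H=C(1+\|\zeta\|)^6 .
\]
Almost everywhere the $w_i$ are distinct, and by \eqref{eq:Q} the mean
rule misses the $m$ largest. Let $a'$ and $a$ be the $m$th and $(m+1)$st
largest, and put $\gamma=\min(1,a'/a-1)>0$. Both $a$ and $\gamma$ depend
only on $\zeta$. Since $N\ge3$, the form $Q(z_{-i})+Q(z_{-j})$ is
positive definite in $\zeta$ for $i\ne j$. As $a$ is at most the second
largest weight, $a\le e^{-c\|\zeta\|^2}$.

Let $D=\sum_i\phi_i^\circ(1-\psi_i)\in[0,N]$. Validity of $\psi$ gives
$\sum_i(1-\phi^\circ_i)\psi_i\ge D$. So the integrand in
\eqref{eq:blyth} is at least
\[
Da\bigl((1+\gamma)\min_iM_i-\max_iM_i\bigr)\ge Da\,(\gamma g^2-3\Delta).
\]
It follows that
\begin{equation}\label{eq:blyth2}
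\frac12\int Da\gamma g^2\le
N\int a\Bigl\{3HL^2+\bigl(3HgL-\tfrac12\gamma g^2\bigr)_+\Bigr\}.
\end{equation}

\emph{Step 3: near-ties are rare.} If $\gamma<\epsilon\le1$, then
\eqref{eq:Q} gives
$|\ip{\zeta_i-\zeta_j}{\zeta_i+\zeta_j}|<2\epsilon$ for some $i\ne j$.
Since $N\ge3$, the vectors $v=\zeta_i-\zeta_j$ and $\zeta_i+\zeta_j$ are
part of a linear coordinate system for $\zeta$. Integrating over the
other coordinates first gives, for $k\ge1$,
\[
|\{\|\zeta\|\le k,\ \gamma<\epsilon\}|
\le Ck^{C}\int_{\|v\|\le2k}\min\Bigl(1,\frac{\epsilon}{\|v\|}\Bigr)\dx v
\le C'k^{C'}\epsilon^{p-1},
\]
because $0<p-1\le1$ and $p-1<d$. The final bound is trivial for
$\epsilon>1$. Summing over the shells $k-1\le\|\zeta\|<k$ and using the
Gaussian decay of $a$, we obtain
\[
\int a\,(\beta H-\gamma)_+\dx\zeta\le C\beta^p
\qquad\text{for all }\beta>0 .
\]
Apply this with $\beta=6L/g$ where $g>0$. Since $g^{2-p}\le1$, the right
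side of \eqref{eq:blyth2} is at most $C\int(L^2+L^p)$, which tends to
zero as $\Lambda\to\infty$.

In this limit $g\uparrow1$, so $D=0$ almost everywhere. Thus
$\psi\ge\phi^\circ$ almost everywhere, and the risk inequality forces
equality. The last assertion follows from this and
Theorem~\ref{thm:stein}.
\end{proof}

\section{Split-Conformal Laboratory}\label{sec:split}

For split conformal regression \citep{papadopoulos2002,lei2018}, a flow
to infinity can be written down explicitly. Observations are now pairs
$(u,y)\in\cU\times\Rbb$, where the covariate space $\cU$ carries a
reference probability measure $\nu$. Densities and null sets refer to
products of $\nu$ and Lebesgue measure. Rules may depend on the order of
the data and on the test covariate. Validity refers to exchangeability
of all $N$ observations.

A measurable learner $\mu(u;T)$ is fitted to the first $n_0\ge1$
observations $T$, and the remaining $n_1=n-n_0$ are used for
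calibration. Residuals are absolute residuals. Fix $1\le r\le n_1-1$ and
put $\alpha=r/(n_1+1)$. The split conformal interval $\hat C$ contains
$y$ if at least $r$ calibration residuals are at least
$|y-\mu(u;T)|$. Call the learner \emph{trivial} if there is a function
$\mu_0$ with $\mu(u;T)=\mu_0(u)$ for almost every $(u,T)$.

\paragraph{Intuition for Theorem~\ref{thm:split}.}
Under a fixed fit, each transfer replaces a large residual by a smaller
one, so a chain of transfers stays bounded. Exchanging a training point
with a calibration point moves the fit. By alternating between two fits,
the chain regains more than it loses and runs to infinity.

\begin{theorem}[Split conformal dichotomy]\label{thm:split}
If the learner is trivial, then $\hat C$ is coverage-admissible.
Otherwise there are a nonrandomized prediction set $\hat C'$, a constant
$\eta>0$, and a set $D$ of inputs of positive measure, such that
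$\hat C'$ has the same coverage as $\hat C$ under every exchangeable law
and
\[
|\hat C'|=|\hat C|-\eta\,\one_D
\qquad\text{for every data set and test covariate.}
\]
\end{theorem}

\begin{proof}
For a trivial learner, repeat the proof of
Proposition~\ref{prop:confined}. Let $F_\psi$ be the length summed over
all orderings of the $N$ observations. Use the i.i.d.\ laws with
$u\sim\nu$ and $y-\mu_0(u)$ uniform on $[-l,l]$. Under these laws every
valid rule has expected length at least $2l(1-\alpha)$, and $\hat C$
attains this value. Assume from now on that the learner is not trivial.

\emph{Step 1: two fits.} There is a training position $a$ such that
replacing the observation in that position changes $\mu(u;T)$ on a set
of positive measure. Otherwise, replacing the observations one at a time
would show that the learner is trivial.

A \emph{core} $K$ is a list of $n_0$ training observations and
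$n_1-r\ge1$ calibration observations. Let $K'$ result from exchanging
training observation $a$ with the first calibration observation. Write
$\mu(u;K)$ for the fit to the training part, and put
$\Delta(K,u)=\mu(u;K')-\mu(u;K)$. Almost all cores fall into two
classes, according to which of the two exchanged responses is larger.
The exchange swaps the classes and changes the sign of $\Delta$. So there
are one class $\cK$ and a $\delta>0$ such that $\Delta\ge\delta$ on a
subset of $\cK\times\cU$ of positive measure. By Fubini's theorem and
symmetry in $u_0,u_r$, the set
\[
\Omega=\bigl\{(K,u_0,\ldots,u_r):K\in\cK,\
\min_j\Delta(K,u_j)\ge\delta,\ \Delta(K,u_0)\ge\Delta(K,u_r)\bigr\}
\]
has positive measure.

\emph{Step 2: the chain.} Put $\eta=\delta/(2(r+1))$ and fix a point of
$\Omega$. Let $q$ be $\delta$ plus the largest residual of an
observation in $K$ under either fit. For $t=p(r+1)+j$, with $p\ge0$ and
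$0\le j\le r$, call $p$ the \emph{phase} of $t$ and put $u_t=u_j$. Let
$K_t=K$ in even phases and $K_t=K'$ in odd phases. Let $J_t$ be the
interval of responses whose distance from $\mu(u_t;K_t)$ lies in
\[
\bigl(q+p\delta/2-(j+1)\eta,\ q+p\delta/2-j\eta\bigr),
\]
taken below the fit in even phases and above it in odd phases. Let
$o_t=(u_t,y_t)$ with $y_t\in J_t$. Under the other fit, the residual of
$o_t$ is larger by exactly $\Delta(K,u_t)$. Under either fit it exceeds
all core residuals.

For $t\ge r$, define sets of ordered $N$-tuples, with the test point
last, by
\[
A_t=\{(K_t,o_{t-r},\ldots,o_{t-1};\,o_t)\},\qquad
B_t=\{(K_{t+1},o_{t-r+1},\ldots,o_t;\,o_{t-r})\},
\]
where the point of $\Omega$ and the responses $y_k\in J_k$ vary freely.

On $A_t$ the test point is covered. Indeed, under $K_t$ the earlier
points of phase $p$ have larger residuals than $o_t$. The points of
phase $p-1$ have residuals exceeding
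$q+(p-1)\delta/2-(r+1)\eta+\delta=q+p\delta/2$. So all $r$ points
$o_{t-r},\ldots,o_{t-1}$ have larger residuals than $o_t$.

On $B_t$ the test point is missed. It suffices to show that $o_{t-r}$
has a larger residual than $o_t$ under $K_{t+1}$, for then at most $r-1$
calibration residuals are as large as that of $o_{t-r}$. If
$K_{t+1}=K_t$, this was just shown. Otherwise $o_{t-r}$ and $o_t$ are
the first and last points of one phase. Changing the fit then adds
$\Delta(K,u_0)$ to the larger residual and
$\Delta(K,u_r)\le\Delta(K,u_0)$ to the smaller.

\emph{Step 3: the new rule.} Let $D_t$ be the set of inputs obtained
from $A_t$ by dropping the test response. Since $u_{t-r}=u_{t+1}$,
dropping the test response from $B_t$ gives $D_{t+1}$. The sets $D_t$
are disjoint. To see this, note that the core of an input determines
$K$, because $K'\notin\cK$. The last calibration point $o_{t-1}$ lies
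below both fits or above both, which determines the parity of its phase.
Its residual then determines $t$. Given $t$, the input also determines
$u_0,\ldots,u_r$. So the sections of $A_t$ over $D_t$, and of $B_t$ over
$D_{t+1}$, are intervals of length $\eta$.

Define $\hat C'$ by excluding the test response on
$\bigcup_{t\ge r}A_t$, including it on $\bigcup_{t\ge r}B_t$, and
following $\hat C$ elsewhere. Each $B_t$ is the image of $A_t$ under a
permutation of the observations. Hence $P(A_t)=P(B_t)$ for every
exchangeable $P$, and coverage is unchanged. Finally,
\[
|\hat C'|-|\hat C|
=\eta\sum_{t\ge r}(\one_{D_{t+1}}-\one_{D_t})=-\eta\,\one_{D_r},
\]
and $D=D_r$ has positive measure because $\Omega$ does.
\end{proof}

\section{Discussion}\label{sec:disc}

Table~\ref{tab:summary} collects the verdicts. An exchangeability rank
certifies coverage, and it certifies the choice of threshold for a given
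score. Against all valid rules, the certificate of pathwise
admissibility is the vanishing of the minimum cuts in
Corollary~\ref{cor:adm}. That condition plays the role that recurrence
plays in the estimation theory of \citet{brown1971}, and for the mean
rule it produces the same critical dimension.

\begin{table}[ht]
\centering\small
\caption{Admissibility among all rules valid under exchangeability.}
\label{tab:summary}
\begin{tabular}{@{}lll@{}}
\toprule
Rule & Verdict & Reference\\
\midrule
Confined rules, any $d$ & coverage-admissible
  & Proposition~\ref{prop:confined}\\
Mean rule, $d\le2$ & coverage-admissible & Theorem~\ref{thm:low}\\
Mean rule, $d\ge3$ & dominated pathwise, strictly a.e.
  & Theorem~\ref{thm:ae}\\
Regular score with finite risk, $d\ge3$ & dominated pathwise
  & Theorem~\ref{thm:stein}\\
Split conformal, trivial learner & coverage-admissible
  & Theorem~\ref{thm:split}\\
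Split conformal, any other learner & dominated pathwise
  & Theorem~\ref{thm:split}\\
\bottomrule
\end{tabular}
\end{table}

The results concern one sample size and one level at a time. The rules
of Theorem~\ref{thm:stein} are obtained by compactness. They need not
report convex sets, and the rule of Theorem~\ref{thm:split} need not
report intervals. We do not claim that the gains are large. Under
uniform sampling from a set $K$, every valid rule has risk at least
$(1-\alpha)|K|$, so a rule with exact coverage can be improved by at
most the expected volume that it places outside $K$.

Three questions are left open. The first is to find a computable rule
that dominates the mean rule pathwise, and to determine its gain when
$d$ is comparable to $n$. The second is to classify full conformal least
squares with a scalar response, where a tie leaves no direction in which
a single response can move. The third is to treat scores that are
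singular at tight clusters, such as the Mahalanobis score. For these
scores Corollary~\ref{cor:adm} reduces pathwise admissibility to an
isoperimetric problem.

\end{document}
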